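# First-Order Sensitivity of Strongly Monotone Composite Variational Inequalities with Smooth Convex Semidefinite Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

A variational inequality (VI) defined by a strongly monotone composite map $x\mapsto q+EG(E^Tx)$ may have many solutions, but they share the vector $v=E^Tx$. Pang and Sun characterized the directional derivatives of $v$ under polyhedral constraints. They asked for counterparts under nonlinear convex constraints and, without strong regularity, under semidefinite constraints. We treat both cases, for continuously differentiable $G$ and a constraint $A(x)\preceq b$ with $A$ matrix-convex and of class $C^\infty$. We assume only Slater's condition and a nonempty bounded solution set.

To each direction of perturbation of $(q,b)$ we attach a directional VI defined by a matrix inequality of the original order. It is solvable exactly when two scalar marginal values move at a linear rate, and its solutions then give the directional derivative of $v$. This always happens when $q$ is perturbed in the range of $E$ and $b$ is fixed. For linear $A$, the directional VI is obtained by changing bases and erasing entries of the data, as determined by finitely many linear and semidefinite programs. Under the same assumptions, the second directional derivative (possibly infinite) of the value of a linear semidefinite program, with respect to either the cost or the right-hand side, is the value of a semidefinite program of the same order. For every finite $k$, there is a $C^k$ constraint for which $v$ has no directional derivative along a direction in the range of $E$.

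## 1 Introduction

Much of the sensitivity theory of variational inequalities rests on Robinson's strong regularity [13], under which the solution is locally unique and its directional derivative solves a linearized problem. For semidefinite programs (SDPs), this theory is developed in [12, 19]. A second approach, presented in [4, 5], allows multiple multipliers and describes the derivative by a problem on the critical cone with a curvature term. It relies on second-order growth conditions, and its geometric side has been extended to parabolically regular sets [10]. Recent work includes a stratified analysis of the optimality conditions [2] and a reduction of the differentiation of conic programs to quadratic programming under nondegeneracy, strict complementarity and second-order sufficiency [20].

Pang and Sun [11] observed that polyhedral problems need none of these conditions if one differentiates the right object. For a VI defined by $q+EG(E^Tx)$ with $G$ strongly monotone, this object is the common value $v$ of $E^Tx$ on the solution set. They obtained its directional derivatives from a directional affine VI and determined when that VI is solvable. Their paper ends with two questions. Is there such a theory for nonlinear convex constraints under a constraint qualification? Is there one for semidefinite constraints without strong regularity or the strong second-order sufficient condition?

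The two questions present different difficulties. For a linear matrix inequality, existence of derivatives is sometimes available from semialgebraic geometry. For instance, the projection onto a closed linear image of a spectrahedron is semismooth [3]; see [7] on the order of semismoothness. This does not identify the derivative, and Example 2 below shows that no problem posed on the critical cone can do so. For nonlinear constraints even existence is in doubt. Projections onto convex sets can fail to be directionally differentiable [17], and linear images of smooth convex bodies lose smoothness, as shown by Kiselman [9] and Sedykh [16].

This paper answers both questions for $C^\infty$ data, under Slater's condition and boundedness of the solution set. Neither the solution nor the multiplier need be unique, and no strict complementarity, nondegeneracy or growth condition is imposed. The main idea is that the variables, and the rows of the constraint matrix, move at different fractional powers of the perturbation parameter. In suitable fixed bases, rescaling by these powers produces a limit constraint of the original order.

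Section 2 derives the directional VI from this limit and constructs it by a finite procedure when the constraint is linear. Section 3 gives applications to optimal values and projections. Section 4 establishes the limit for all $C^\infty$ convex constraints, including those that are flat to infinite order, and shows that the main hypotheses cannot be dropped.

Several ingredients have precedents. The passage from second-order limits of convex sets to derivatives of solutions is in the spirit of the theory of second epi-derivatives [14, Chapter 13]. Our finite procedure combines facial reduction [6] with initial forms as used for Gröbner bases [18]. Orders of magnitude in matrix inequalities are the subject of tropical spectrahedra [1], and rescaling also underlies the lower semicontinuity of positive semidefinite rank [8]. For one convex function of finite type, a weighted homogeneous leading part in linear coordinates is due to Schulz [15]. Theorem 12 is a result of that kind for matrix inequalities, with no restriction on the type.

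## 2 Composite VIs with Matrix Inequality Constraints

Let $\mathbb S^m$ be the space of symmetric $m\times m$ matrices with the trace inner product. A map $A:\mathbb R^n\to\mathbb S^m$ is *convex* if $h^TA(\cdot)h$ is convex for every $h\in\mathbb R^m$, and *concave* if $-A$ is convex. For convex $A$ and $b\in\mathbb S^m$, put
$$K(b)\triangleq\{x\in\mathbb R^n: A(x)\preceq b\}.$$
A diagonal $A$ gives a system of convex inequalities, and a linear $A$ gives a spectrahedron. Let $E$ be an $n\times\ell$ matrix, and let $G:\mathbb R^\ell\to\mathbb R^\ell$ be continuously differentiable and strongly monotone with modulus $\varsigma>0$. We write $\mathrm{SOL}(q,b)$ for the set of $x\in K(b)$ such that
$$(\hat x-x)^T[\,q+EG(E^Tx)\,]\ge0,\qquad\forall\,\hat x\in K(b).$$
The nominal pair $(q,b)$ is subject to the following assumption.

**(A)** There is $x^\circ$ with $A(x^\circ)\prec b$, and $\mathrm{SOL}(q,b)$ is nonempty and bounded.

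Adding the inequalities for two solutions shows that $E^Tx$ has a single value $v(q,b)$ on the solution set. With $w\triangleq q+EG(v(q,b))$ and $\nu\triangleq\min\{w^Tx:x\in K(b)\}$, we have
$$\mathrm{SOL}(q,b)=\{x\in K(b): E^Tx=v(q,b),\ w^Tx=\nu\}.\tag{1}$$
In particular the solution set is closed and convex, and this remains true with any closed convex set in place of $K(b)$. By Slater's condition and convex duality, the multiplier set
$$\Lambda(q,b)\triangleq\{Z\succeq0:\ w^Tx+\langle Z,A(x)-b\rangle\ge\nu\ \ \forall\,x\in\mathbb R^n\}$$
is nonempty and compact.

**Lemma 1.** Assume (A). The sets $\mathrm{SOL}(\hat q,\hat b)$ and $\Lambda(\hat q,\hat b)$ are nonempty for $(\hat q,\hat b)$ near $(q,b)$. If $(q^k,b^k)\to(q,b)$ and $x^k\in \mathrm{SOL}(q^k,b^k)$, then $\operatorname{dist}(x^k,\mathrm{SOL}(q,b))\to0$.

*Proof.* Let $\mathcal B$ be a closed ball whose interior contains $x^\circ$ and $\mathrm{SOL}(q,b)$. For nearby data, the VI on the compact set $K(\hat b)\cap\mathcal B$ has a nonempty solution set $\Sigma(\hat q,\hat b)$. The closed convex sets $\Sigma$ and $\mathrm{SOL}$ have the same intersection with $\operatorname{int}\mathcal B$. By connectedness, they coincide whenever one of them is a nonempty subset of $\operatorname{int}\mathcal B$. Thus $\Sigma(q,b)=\mathrm{SOL}(q,b)$.

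The points $\hat x\in\mathcal B$ with $A(\hat x)\prec b$ are dense in $K(b)\cap\mathcal B$, and each lies in $K(b^k)$ for large $k$. Hence every accumulation point of a sequence $x^k\in\Sigma(q^k,b^k)$ belongs to $\Sigma(q,b)$. It follows that $\Sigma(\hat q,\hat b)\subset\operatorname{int}\mathcal B$ for nearby data, so that it equals $\mathrm{SOL}(\hat q,\hat b)$. Multipliers exist because Slater's condition persists. □

Directional problems are usually posed on the critical cone, which consists of the tangent directions $d$ with $w^Td=0$. This cone is too small for our purpose.

**Example 2.** Let $K\subset\mathbb R^4$ be defined by the moment conditions for the interval $[0,1]$:
$$\begin{bmatrix}1&x_1&x_2\\x_1&x_2&x_3\\x_2&x_3&x_4\end{bmatrix}\succeq0,\qquad \begin{bmatrix}x_1-x_2&x_2-x_3\\x_2-x_3&x_3-x_4\end{bmatrix}\succeq0.$$
The moments of Lebesgue measure give a Slater point. Minimize $x_4+\frac12x_2^2-\tau x_2$ on $K$, so that $v=x_2$. At $\tau=0$ the only solution is $0$, and $w^Td=d_4$. If $d$ is critical, the lower right $2\times 2$ block of the first matrix forces $d_3=0$, and the second matrix then forces $d_2=0$. Thus $E^Td=0$ on the whole critical cone.

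However, $x_4\ge x_2^2$ on $K$, with equality at $x_j=y^j$ for $y\in[0,1]$. Hence $x_j=(\tau/3)^{j/2}$ is optimal for small $\tau>0$, and the derivative of $v$ is $1/3$. □

We replace the critical cone by the following object. For a real vector $a$ and $t>0$, let $t^a$ be the diagonal matrix with entries $t^{a_i}$. A *system* consists of a concave map $H:\mathbb R^N\to\mathbb S^m$, an affine map $\Phi:\mathbb R^N\to\mathbb R^p$, and a positive vector $\kappa\in\mathbb R^p$. With $C\triangleq\{z:H(z)\succeq0\}$, we require that
$$H(z^\circ)\succ0\text{ for some }z^\circ,\qquad S\triangleq\{z\in C:\Phi(z)=0\}\text{ is nonempty and bounded}.\tag{2}$$
The *tangent set* of the system is
$$T\triangleq\lim_{t\downarrow0}T_t,\qquad T_t\triangleq t^{-\kappa}\,\Phi(C),\tag{3}$$
provided that the inner and outer limits agree [14, Chapter 4]. In that case $T$ is closed and convex, contains $0$, and satisfies $\rho^\kappa T=T$ for all $\rho>0$. Theorems 6 and 12 will show that $T$ exists when $H$ is affine or $C^\infty$. We write $\bar\kappa\triangleq\max_k\kappa_k$.

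Now fix a direction $(q',b')$, and put $\bar v\triangleq v(q,b)$, $J\triangleq JG(\bar v)$ (the Jacobian), and
$$\sigma\triangleq\min_{x\in\mathrm{SOL}(q,b)}(q')^Tx,\qquad\theta\triangleq\min_{Z\in\Lambda(q,b)}\langle b',Z\rangle.$$
Consider the system in the variable $z=(x,\tau)$ given by
$$\begin{aligned}H(x,\tau)&\triangleq b+\tau b'-A(x),\qquad \kappa\triangleq(1,\dots,1,2),\\ \Phi(x,\tau)&\triangleq\big(E^Tx-\bar v,\ \ (q')^Tx-\sigma,\ \ \tau,\ \ w^Tx-\nu+\theta\tau\big).\end{aligned}\tag{4}$$
It satisfies (2), by (A) and (1). A multiplier attaining $\theta$ shows that the last component of $\Phi$ is nonnegative on $C$. Let $T$ be its tangent set, and put
$$D\triangleq\{(u,s,c):(u,s,1,c)\in T\},\qquad e\triangleq(0,-1,0,0).$$
The *directional VI* is to find $(u,s,c)\in D$ such that
$$(\hat u-u)^TJu+(\hat s-s)+(\hat c-c)\ge0,\qquad\forall\,(\hat u,\hat s,\hat c)\in D.\tag{5}$$
Since $J$ is positive definite, all its solutions have the same component $u$.

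To relate (5) to the perturbed VI, write $(q(\tau),b(\tau))\triangleq(q,b)+\tau(q',b')$. For $\tau>0$, the *scaled image* of $x\in K(b(\tau))$ is the triple $(u,s,c)$ with $(u,s,1,c)=\tau^{-\kappa}\Phi(x,\tau)$. These triples form the set $D_\tau\triangleq\{(u,s,c):(u,s,1,c)\in T_\tau\}$. Put
$$G_\tau(u)\triangleq\tau^{-1}[G(\bar v+\tau u)-G(\bar v)].$$
This map is strongly monotone with modulus $\varsigma$, and $G_\tau(u)\to Ju$ uniformly on bounded sets. Dividing the perturbed VI by $\tau^2$, we see that $x\in\mathrm{SOL}(q(\tau),b(\tau))$ if and only if its scaled image satisfies
$$(\hat u-u)^TG_\tau(u)+(\hat s-s)+(\hat c-c)\ge0,\qquad\forall\,(\hat u,\hat s,\hat c)\in D_\tau.\tag{6}$$

**Lemma 3.** Assume (A), and suppose that the tangent set of (4) exists.

(a) The sets $D_\tau$ converge to $D$ as $\tau\downarrow0$.

(b) Suppose that $e\notin T$. Let $\tau_k\downarrow0$, and let $(u^k,s_k,c_k)$ be the scaled image of $x^k\in\mathrm{SOL}(q(\tau_k),b(\tau_k))$. If $\frac\varsigma2\|u^k\|^2+s_k+c_k$ is bounded above, then $(u^k,s_k,c_k)$ is bounded.

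*Proof.* The outer limit of $D_\tau$ is clearly contained in $D$. Let $(u,s,c)\in D$ and $\rho>1$. The point $(\rho u,\rho s,\rho,\rho^2c)$ of $T$ is a limit of points of $T_\tau$. Divide these by their third components, which eventually exceed one. The results remain in $T_\tau$, since it is convex and contains $0$. Hence $(u,s,\rho c)$ lies in the inner limit of $D_\tau$. Letting $\rho\downarrow1$ proves (a).

For (b), since $c_k\ge0$, it suffices to bound $s_k$ below. Suppose that $\rho_k\triangleq-s_k\to\infty$ along a subsequence. Then $\|u^k\|^2+c_k=O(\rho_k)$. The positive numbers $t_k\triangleq\tau_k\rho_k=\sigma-(q')^Tx^k$ tend to zero by Lemma 1, and
$$t_k^{-\kappa}\Phi(x^k,\tau_k)=\big(u^k/\rho_k,\,-1,\,1/\rho_k,\,c_k/\rho_k^2\big)\to e.$$
This contradicts $e\notin T$. □

We can now prove the basic sensitivity result.

**Theorem 4.** Assume (A), and suppose that the tangent set of (4) exists. The following statements are equivalent.

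(a) The directional VI (5) has a solution.

(b) $D\neq\emptyset$ and $e\notin T$.

(c) For every choice of $x_\tau\in\mathrm{SOL}(q(\tau),b(\tau))$ and $Z_\tau\in\Lambda(q(\tau),b(\tau))$,
$$|(q')^Tx_\tau-\sigma|+|\langle b',Z_\tau\rangle-\theta|=O(\tau)\qquad\text{as }\tau\downarrow0.$$

(d) The estimate in (c) holds for some choice along some sequence $\tau_k\downarrow0$.

If these statements hold, then for every solution $(u,s,c)$ of (5),
$$\lim_{\tau\downarrow0}\frac{v(q(\tau),b(\tau))-v(q,b)}{\tau}=u.\tag{7}$$

*Proof.* If $e\in T$, then $\rho e\in T$ for all $\rho>0$, so $e$ is a recession direction of $T$. Then $s$ can be decreased from any point of $D$, and (5) has no solution. Thus (a) implies (b).

Assume (b), and let $(u_\tau,s_\tau,c_\tau)$ be the scaled image of $x_\tau$. By Lemma 3(a), we may test (6) with a convergent family $(\hat u_\tau,\hat s_\tau,\hat c_\tau)\in D_\tau$. Strong monotonicity gives
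$$\varsigma\|u_\tau-\hat u_\tau\|^2+(u_\tau-\hat u_\tau)^TG_\tau(\hat u_\tau)+s_\tau+c_\tau\le\hat s_\tau+\hat c_\tau.$$
So $\frac\varsigma2\|u_\tau\|^2+s_\tau+c_\tau$ is bounded above, and $(u_\tau,s_\tau,c_\tau)$ is bounded by Lemma 3(b). By (6) and Lemma 3(a), each of its accumulation points solves (5). This proves (a). Since the solutions of (5) share their component $u$, it also proves (7).

Next put $\zeta_\tau\triangleq\tau^{-1}(\langle b',Z_\tau\rangle-\theta)$. The definition of a multiplier yields
$$(x-x_\tau)^T[\,q(\tau)+EG(E^Tx_\tau)\,]+(\hat\tau-\tau)\langle b',Z_\tau\rangle\ge0,\qquad\forall\,(x,\hat\tau)\in C.$$
After division by $\tau^2$, this says that for all $(\hat u,\hat s,\hat\rho,\hat c)\in T_\tau$,
$$(\hat u-u_\tau)^TG_\tau(u_\tau)+(\hat s-s_\tau)+(\hat c-c_\tau)+(\hat\rho-1)\zeta_\tau\ge0.\tag{8}$$
In particular, testing with $0$ gives
$$\varsigma\|u_\tau\|^2+c_\tau+s_\tau+\zeta_\tau\le0.\tag{9}$$

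Under (b), the scaled images are bounded, so (9) bounds $\zeta_\tau$ above. Since $D\ne\emptyset$, the set $T$ has a point with third component $2$. Testing (8) with points of $T_\tau$ converging to it bounds $\zeta_\tau$ below. This proves (c), which implies (d).

Finally, under (d), $s_\tau$ and $\zeta_\tau$ are bounded along a sequence. By (9), so are $u_\tau$ and $c_\tau$. An accumulation point solves (5), again by (6) and Lemma 3(a). □

By (9), statement (c) holds as soon as $s_\tau$ and $\zeta_\tau$ are bounded below. This is the case if $(x_\tau,Z_\tau)$ is within $O(\tau)$ of $\mathrm{SOL}(q,b)\times\Lambda(q,b)$, and in particular under strong regularity. Statement (c) restricts only two numbers, however. It holds in Example 2, where the solution moves by $\sqrt\tau$.

### 2.1 Choice of weights

We now construct the tangent set of an arbitrary system with $H$ affine. Translate the variable so that $0\in S$. Then $\Phi$ is linear and $H(z)=B+H_1(z)$, with $B\succeq0$ and $H_1$ linear. By a *rotation* we mean the replacement of $H$ by $U^THU$ with $U$ orthogonal, which leaves $C$ unchanged. Consider the subspace
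$$\mathcal L\triangleq\{(\lambda B+H_1(z),\,\lambda,\,\Phi(z)):\lambda\in\mathbb R,\ z\in\mathbb R^N\}\subset\mathbb S^m\times\mathbb R\times\mathbb R^p.$$
This parametrization is injective because $S$ is bounded.

A vector $\omega\in\mathbb R^m$ assigns *weights* to the coordinates of a point $f=(X,\lambda,\varphi)$. The entry $X_{ij}$ has weight $\omega_i+\omega_j$, the scalar $\lambda$ has weight $0$, and $\varphi_k$ has weight $\kappa_k$. Put
$$\Delta_t^\omega f\triangleq(t^{-\omega}Xt^{-\omega},\,\lambda,\,t^{-\kappa}\varphi).$$
The *degree* of $f\ne0$ is the largest weight of a nonzero coordinate. Erasing all coordinates of smaller weight gives the *initial form*
$$\operatorname{in}_\omega f=\lim_{t\downarrow0}t^{\deg f}\Delta^\omega_tf.$$
For a subspace $\mathcal M$, let $\operatorname{in}_\omega\mathcal M$ be the span of the initial forms of its elements. Gaussian elimination, with the coordinates ordered by decreasing weight, produces a basis of $\mathcal M$ whose initial forms are linearly independent. Therefore
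$$\operatorname{in}_\omega\mathcal M=\lim_{t\downarrow0}\Delta_t^\omega\mathcal M,\qquad\dim\operatorname{in}_\omega\mathcal M=\dim\mathcal M,\tag{10}$$
and this subspace is invariant under $\Delta^\omega_t$.

Say that $\omega$ *refines* $\omega'$ if every strict inequality between two coordinate weights under $\omega'$ also holds under $\omega$. Then $\operatorname{in}_\omega f=\operatorname{in}_\omega(\operatorname{in}_{\omega'}f)$ for all $f\neq 0$, and a comparison of dimensions gives
$$\operatorname{in}_\omega\mathcal L=\operatorname{in}_\omega(\operatorname{in}_{\omega'}\mathcal L).\tag{11}$$
The set $Q(\omega)$ of vectors refined by $\omega$ is a polyhedron, defined by all the weak inequalities between coordinate weights that hold under $\omega$. If $\omega\ge0$, then every $\omega'\in Q(\omega)$ is nonnegative and vanishes wherever $\omega$ does.

Call $\omega$ *interior* if $\operatorname{in}_\omega\mathcal L$ has a point with $X\succ0$ and $\lambda>0$. The following procedure lowers an interior vector until a boundedness test is passed.

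*Step 0.* Rotate so that $B$ is diagonal. Set $\omega_i=0$ if $B_{ii}>0$, and $\omega_i=\bar\kappa/2$ otherwise.

*Step 1.* Replace $\omega$ by a vertex of $Q(\omega)$ that minimizes $\sum_i\omega'_i$ over $\omega'\in Q(\omega)$.

*Step 2.* Solve the semidefinite feasibility problem
$$(X,0,0)\in\operatorname{in}_\omega\mathcal L,\qquad X\succeq0,\qquad\operatorname{tr}X=1.\tag{12}$$
If it is infeasible, stop. Otherwise let $(X^*,0,0)$ be the initial form of a solution. The matrix $X^*$ is supported on one diagonal block $\{i:\omega_i=\gamma\}$. Rotate within that block to make $X^*$ diagonal, and let $R\triangleq\{i:X^*_{ii}>0\}$. Decrease $\omega_i$ by $\varepsilon$ for all $i\in R$, where $\varepsilon>0$ is so small that the new vector refines the old one. Return to Step 1.

**Lemma 5.** For a system with $H$ affine, the procedure is well defined and stops after finitely many steps. Throughout, $\omega$ is nonnegative and interior, and $B$ is supported on the block $\{i:\omega_i=0\}$.

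*Proof.* In Step 0, apply $\Delta_t^\omega$ to the point of $\mathcal L$ given by $\lambda=1$ and $z=t^{\bar\kappa}z^\circ$. The result converges as $t\downarrow 0$. The limit matrix is block diagonal, and its blocks are the positive part of $B$ and a principal submatrix of $H(z^\circ)$. So $\omega$ is interior.

The set $\{X\succ0,\ \lambda>0\}$ is open and invariant under $\Delta_t^\omega$. By (10) and (11), if it meets $\operatorname{in}_\omega\mathcal L$, then it meets $\operatorname{in}_{\omega'}\mathcal L$ for every $\omega'\in Q(\omega)$. Hence Step 1 preserves all the stated properties.

In Step 2, $(X^*,0,0)$ belongs to $\operatorname{in}_\omega\mathcal L$ by invariance, and $X^*$ is a limit of positive semidefinite matrices. Its nonzero diagonal entries have a common weight $2\gamma$, so it is supported as claimed.

We have $\gamma>0$. Indeed, no coordinate has negative weight, so an element of $\mathcal L$ of degree zero is its own initial form. If $\gamma=0$, it would follow that $(X^*,0,0)\in\mathcal L$. There would then be $z\ne0$ with $H_1(z)\succeq0$ and $\Phi(z)=0$, contrary to the boundedness of $S$.

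Consequently the rotation leaves $B$ unchanged. It also commutes with $\Delta_t^\omega$. The new vector $\omega^+$ is nonnegative because it refines $\omega$ and only positive components are changed. By (10), (11) and invariance,
$$\operatorname{in}_{\omega^+}\mathcal L=\lim_{t\downarrow0}\Delta_t^{\omega^+}(\Delta^\omega_t)^{-1}\operatorname{in}_\omega\mathcal L.$$
The operator on the right multiplies the rows and columns in $R$ by $t^\varepsilon$ and changes nothing else. Take $(X,\lambda,\varphi)\in\operatorname{in}_\omega\mathcal L$ with $X\succ0$ and $\lambda>0$, and apply the operator to $(X+t^{-2\varepsilon}X^*,\lambda,\varphi)$. The matrix part tends to the block diagonal matrix with blocks $X^*_{RR}$ and $X_{\bar R\bar R}$, where $\bar R$ is the complement of $R$. This matrix is positive definite, so $\omega^+$ is interior.

There are only finitely many polyhedra $Q(\omega)$. Hence $\sum_i\omega_i$ can take only finitely many values at the end of Step 1. It decreases strictly in each round, so the procedure stops. □

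At termination, choose a basis $d^1,\dots,d^N$ of $\mathbb R^N$ such that the initial forms $(H^k,0,\varphi^k)$ of the points $(H_1(d^k),0,\Phi(d^k))$ are linearly independent. Define
$$H_0(\xi)\triangleq B+\sum_{k=1}^N\xi_kH^k,\qquad\Phi_0(\xi)\triangleq\sum_{k=1}^N\xi_k\varphi^k.$$
These are the original data, written in new bases, with some entries erased.

**Theorem 6.** For every system satisfying (2) with $H$ affine, the tangent set exists and
$$T=\{\Phi_0(\xi):H_0(\xi)\succeq0\}.$$
The $m\times m$ linear matrix inequality $H_0(\xi)\succeq0$ has a strictly feasible point.

*Proof.* By Lemma 5, $(B,1,0)$ is its own initial form. Together with the points $(H^k,0,\varphi^k)$, it forms a basis of $\operatorname{in}_\omega\mathcal L$. Since $\omega$ is interior, $H_0$ has a strictly feasible point.

Let $a_k$ be the degree of $(H_1(d^k),0,\Phi(d^k))$. With $z=\sum_kt^{a_k}\xi_kd^k$, put
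$$H_t(\xi)\triangleq t^{-\omega}H(z)t^{-\omega},\qquad\Phi_t(\xi)\triangleq t^{-\kappa}\Phi(z).$$
These affine maps converge to $H_0$ and $\Phi_0$, and $T_t=\{\Phi_t(\xi):H_t(\xi)\succeq0\}$. A strictly feasible point of $H_0$ is feasible for $H_t$ when $t$ is small, and such points are dense in $\{H_0\succeq0\}$. So the inner limit of $T_t$ contains the asserted set.

Conversely, let $t_j\downarrow0$, $H_{t_j}(\xi^j)\succeq0$ and $\Phi_{t_j}(\xi^j)\to\varphi$. If $\xi^j$ were unbounded, normalization would give $\xi\ne0$ with $\sum_k\xi_kH^k\succeq0$ and $\Phi_0(\xi)=0$. This matrix is nonzero by linear independence, contrary to the infeasibility of (12). Hence $\xi^j$ has an accumulation point $\xi$, which satisfies $H_0(\xi)\succeq0$ and $\Phi_0(\xi)=\varphi$. □

Apply this to (4) with $A$ linear, and write $\Phi_0(\xi)=(E_0^T\xi,\,s_0^T\xi,\,\rho_0^T\xi,\,c_0^T\xi)$. The directional VI becomes the VI defined by the monotone-plus affine map and the spectrahedron
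$$\xi\mapsto s_0+c_0+E_0JE_0^T\xi,\qquad\{\xi\in\mathbb R^{n+1}:H_0(\xi)\succeq0,\ \rho_0^T\xi=1\}.\tag{13}$$
For any solution $\xi$, the directional derivative of $v$ is $E_0^T\xi$.

The proof of Theorem 6 uses only the properties in Lemma 5 and the infeasibility of (12). A proposed rotation and vector $\omega$ can therefore be verified without running the procedure.

## 3 Applications: Optimal Values and Projections

The first two results below are stated for $C^\infty$ constraints. Their proofs use smoothness only through the existence of tangent sets, which is supplied by Theorem 6 for linear $A$ and by Theorem 12 in general.

Suppose first that $G=\nabla g$. The VI is then the optimality condition of the convex program with value
$$\operatorname{val}(\tau)\triangleq\min\{q(\tau)^Tx+g(E^Tx):A(x)\preceq b(\tau)\}.$$

**Theorem 7.** Assume (A), let $A$ be $C^\infty$, and let $G=\nabla g$. Suppose that $D\ne\emptyset$ or $e\notin T$. This is automatic if $b'=0$ or if $q'$ lies in the range of $E$. Then, in $[-\infty,\infty]$,
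$$\lim_{\tau\downarrow0}\frac{\operatorname{val}(\tau)-\operatorname{val}(0)-\tau(\sigma-\theta)}{\tau^2}=\inf_{(u,s,c)\in D}\Big\{\tfrac12u^TJu+s+c\Big\}.\tag{14}$$

*Proof.* If $b'=0$, then $0\in D$. If $q'=Er$, then $s=r^Tu$ on $T$, so $e\notin T$.

Put $g_\tau(u)\triangleq\tau^{-2}[g(\bar v+\tau u)-g(\bar v)-\tau G(\bar v)^Tu]$. Then $g_\tau(u)\ge\frac\varsigma2\|u\|^2$, and $g_\tau(u)\to\frac12u^TJu$ uniformly on bounded sets. By substitution, the quotient in (14) is the minimum of $g_\tau(u)+s+c$ on $D_\tau$. Lemma 3(a) shows that its upper limit is at most the right-hand side.

If $e\in T$, then $D\ne\emptyset$ by hypothesis, the right-hand side is $-\infty$, and we are done. If $e\notin T$, consider any sequence $\tau_k\downarrow0$ along which the quotient is bounded above. By Lemma 3, the minimizers are bounded and accumulate in $D$. Hence the lower limit is at least the right-hand side. □

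Taking $E=0$ and $A$ linear gives a linear SDP. By (13), the right-hand side of (14) is then the value of a linear SDP of the same order. Under (A), this settles the second-order behavior of the value along every perturbation of the cost alone or of the right-hand side alone.

We return to a general $G$. For perturbations of $q$ in the range of $E$, one tangent set serves for all directions. Let $T^\circ$ be the tangent set of the system
$$H(x)=b-A(x),\qquad\Phi(x)=(E^Tx-\bar v,\ w^Tx-\nu),\qquad\kappa=(1,\dots,1,2).\tag{15}$$

**Theorem 8.** Assume (A), and let $A$ be $C^\infty$. For every $r\in\mathbb R^\ell$ there is $(u,c)\in T^\circ$ such that
$$(\hat u-u)^T(r+Ju)+\hat c-c\ge0,\qquad\forall\,(\hat u,\hat c)\in T^\circ.$$
The component $u=u(r)$ is unique, and $v(q+Er,b)=v(q,b)+u(r)+o(\|r\|)$ as $r\to0$.

*Proof.* For the direction $(Er,0)$ we have $D=\{(u,r^Tu,c):(u,c)\in T^\circ\}\neq\emptyset$ and $e\notin T$. By Theorem 4, $u(r)$ exists and is the directional derivative. Strong monotonicity shows that $r\mapsto v(q+Er,b)$ is Lipschitz near $0$ with constant $1/\varsigma$. Its difference quotients therefore converge uniformly on the unit sphere. □

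In Example 2, take $\omega=(0,\frac12,1)$ for the first matrix and $\omega=(\frac14,\frac34)$ for the second. The variable $x_j$ has degree $j/2$. Passing to initial forms keeps the first matrix and replaces the second by $\begin{bmatrix}x_1&x_2\\x_2&x_3\end{bmatrix}$. The new constraints are strictly feasible, and (12) is infeasible. We obtain $T^\circ=\{(u,c):u\ge0,\ c\ge u^2\}$ and $u(-1)=1/3$, as found earlier.

For projections onto closed linear images of spectrahedra, assumption (A) can be removed.

**Corollary 9.** Let $A$ be linear, and suppose that $Y\triangleq E^TK(b)$ is nonempty and closed. For every $y\in\mathbb R^\ell$ there are a matrix $E_0$, a vector $c_0$, and a linear matrix inequality $H_0(\xi)\succeq0$ of order at most $m$ with the following property. For every $y'$, the program
$$\text{minimize }\ \tfrac12\|E_0^T\xi-y'\|^2+c_0^T\xi\quad\text{subject to }H_0(\xi)\succeq0$$
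has a solution, and the directional derivative $\Pi_Y'(y;y')$ of the Euclidean projection equals $E_0^T\xi$ for each solution $\xi$.

*Proof.* Restrict $x$ to the affine hull of $K(b)$, translating $Y$ if necessary. Compress $b-A(x)$ to its range at a relative interior point of $K(b)$. This gives a representation with a Slater point.

Suppose that $d\ne0$ satisfies $E^Td=0$ and $A(d)\preceq0$. Compress the inequality to $\ker A(d)$, which enlarges the feasible set. If $x$ satisfies the compressed inequality strictly, then $x+\lambda d$ satisfies the original one for large $\lambda$. Since $Y$ is closed, the image of the feasible set is unchanged. The new inequality is invariant along $d$, so one variable can be removed.

After finitely many such steps, either no constraint remains and $Y$ is affine, which is a trivial case, or no such $d$ exists. In the latter case (A) holds for $q=-Ey$ and $G$ equal to the identity, and $v(q,b)=\Pi_Y(y)$. Apply Theorem 6 to (15), and Theorem 8 with $r=-y'$. □

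## 4 Nonlinear Extensions

Let $(H,\Phi,\kappa)$ be a system satisfying (2), with $H$ concave and $C^\infty$. Translate so that $0\in S$, which makes $\Phi$ linear. The distance from a feasible point to $S$ may now decay more slowly than every power of $\|\Phi\|$, so $H$ cannot simply be replaced by a Taylor polynomial. We first extract weights from those feasible curves that do obey power laws. Concavity will then show that slower motions contribute nothing further.

An *arc* is a finite sum $y(t)=\sum_jt^{\gamma_j}y^j$, with distinct real exponents $\gamma_j\ge0$ and coefficients $y^j\in\mathbb R^N$. It is *admissible* if $y(t)\in C$ for small $t>0$ and $t^{-\kappa}\Phi(y(t))$ is bounded as $t\downarrow0$. In that case $y(0)\in S$. The admissible arcs form a convex set that is invariant under $t\mapsto t/2$. It contains the constant arcs in $S$, and the arcs $t^{\bar\kappa}z$ with $z\in C$. By Taylor's formula, a $C^\infty$ function along an arc has an asymptotic expansion in powers of $t$, with finitely many exponents below any given bound.

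For $\gamma>0$, let $F_\gamma$ be the span of all coefficients that occur in admissible arcs with an exponent in $(0,\gamma]$. For $\gamma\ge0$, put $F^+_\gamma\triangleq\bigcap_{\gamma'>\gamma}F_{\gamma'}$. This family is increasing and right-continuous, and $F_{\bar\kappa}=\mathbb R^N$ because $C$ has interior. So there are a basis $d^1,\dots,d^N$ and numbers $a_i\ge0$ with
$$F_\gamma^+=\operatorname{span}\{d^i:a_i\le\gamma\},\qquad\gamma\ge0.$$
Coordinates and partial derivatives will refer to this basis. The space $W\triangleq F_0^+$ contains $S$, because $t^\gamma z$ is admissible for $z\in S$ and $\gamma>0$.

**Lemma 10.** (a) Every admissible arc satisfies $y_i(t)=O(t^{a_i})$ for all $i$.

(b) Let $f$ be a $C^\infty$ function such that $f(y(t))=O(t^\beta)$ along every admissible arc. Then $\partial^\alpha f=0$ on $S$ for every multi-index $\alpha$ with $\alpha^Ta<\beta$.

*Proof.* A coefficient with exponent $\gamma\ge0$ lies in $F^+_\gamma$, which proves (a).

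For (b), by continuity it suffices to consider $z$ in the relative interior of $S$. Let $V$ be the linear span of the arcs $y-z$, where $y$ is admissible and $y(0)=z$. Since $V$ is invariant under $t\mapsto t/2$, a Vandermonde argument shows that it contains each individual term of each of its elements. Any admissible arc can be made to start at $z$ by taking a convex combination with a point of $S$, with positive weight on the arc. So $V$ contains every nonconstant term of every admissible arc.

The space $V$ is also invariant under multiplication by $t^\eta$ for $\eta\ge0$, since $z+t^\eta(y-z)$ is admissible whenever $y$ is. Hence $t^\gamma d\in V$ for $d\in F_\gamma$. In particular, $t^{a_i+\varepsilon}d^i\in V$ for all $i$ and all $\varepsilon>0$.

Fix $\varepsilon$. Choose finitely many of the generators $y-z$ whose span $V_0$ contains these $N$ arcs. For $\psi\in V_0$, Taylor's formula gives
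$$f(z+\psi(t))=\sum_{\gamma<\beta}c_\gamma(\psi)\,t^\gamma+O(t^\beta),$$
where the sum is finite and each $c_\gamma$ is a polynomial on $V_0$. By hypothesis, these polynomials vanish on the convex hull of $0$ and the chosen generators. This set has interior in $V_0$, so they vanish identically.

Taking $\psi=\sum_it^{a_i+\varepsilon}\xi_id^i$ with $\xi$ arbitrary, we obtain $\partial^\alpha f(z)=0$ whenever $\alpha^Ta+\varepsilon|\alpha|<\beta$. Let $\varepsilon\downarrow0$. □

We next assign weights to the rows of $H$. For an admissible arc $y$ and $\gamma\ge0$, put
$$U_\gamma(y)\triangleq\{h\in\mathbb R^m:h^TH(y(t))h=O(t^{2\gamma})\},\qquad U_\gamma\triangleq\bigcap_{y\text{ admissible}}U_\gamma(y).$$
These are subspaces because $H(y(t))\succeq0$. They decrease with $\gamma$ and, by the asymptotic expansions, are left-continuous in $\gamma$. We have $U_0=\mathbb R^m$. Also $U_\gamma=\{0\}$ for $2\gamma>\bar\kappa$, since $H(t^{\bar\kappa}z^\circ)\succeq t^{\bar\kappa}H(z^\circ)$.

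After a rotation, there is thus a vector $\omega\ge0$ such that $U_\gamma$ is spanned by the coordinate vectors with $\omega_i\ge\gamma$. Positive semidefiniteness gives
$$H_{ij}(y(t))=O(t^{\omega_i+\omega_j})\quad\text{along every admissible arc}.\tag{16}$$
The next lemma shows that these orders are almost attained simultaneously.

**Lemma 11.** For every $\varepsilon>0$ there is an admissible arc $\hat y$ such that $t^{-\omega}H(\hat y(t))t^{-\omega}\succeq t^{2\varepsilon}I$ for small $t>0$.

*Proof.* Each $U_\gamma$ is the intersection of finitely many spaces $U_\gamma(y)$. By concavity, the space belonging to an average of arcs is contained in that of each arc averaged. Hence one admissible arc $y$ satisfies $U_\gamma(y)=U_\gamma$ for all $\gamma\in\{\omega_1+\varepsilon,\dots,\omega_m+\varepsilon\}$. In particular, $U_\gamma(y)=\{0\}$ for large $\gamma$.

Choose an orthogonal matrix $R$ and a vector $\mu\geq 0$ such that $U_\gamma(y)$ is spanned by the columns of $R$ with $\mu_k\ge\gamma$. If $\mu_k\ge\omega_i+\varepsilon$, then the $k$-th column lies in $U_{\omega_i+\varepsilon}$, so $R_{ik}=0$. Consequently
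$$\Gamma(t)\triangleq t^\varepsilon\,t^\omega R\,t^{-\mu}\to0.$$

The matrix $t^{-\mu}R^TH(y(t))R\,t^{-\mu}$ is bounded and has an expansion in powers of $t$, so it tends to a limit $X\succeq0$. If $h\ne0$ is supported on one block $\{k:\mu_k=\gamma\}$, then $h^TXh>0$. Otherwise $Rh$ would belong to $U_{\gamma'}(y)$ for some $\gamma'>\gamma$.

It follows that
$$\bar X\triangleq\frac1m\sum_{j=0}^{m-1}(2^{-j})^{\mu}\,X\,(2^{-j})^{\mu}$$
is positive definite. Indeed, $\bar Xh=0$ implies $X(2^{-j})^\mu h=0$ for each $j$. By Vandermonde's determinant, $X$ then annihilates the component of $h$ in each block, so $h=0$.

Put $\hat y(t)\triangleq\frac1m\sum_{j=0}^{m-1}y(2^{-j}t)$. By concavity, for small $t$,
$$t^{-\mu}R^TH(\hat y(t))R\,t^{-\mu}\succeq\tfrac12\bar X\succeq\Gamma(t)^T\Gamma(t).$$
Cancelling $R\,t^{-\mu}$ gives $H(\hat y(t))\succeq t^{2\varepsilon}t^{2\omega}$. □

Order the basis so that $a_i>0$ exactly for $i\le r$. Let $P$ be the matrix with columns $d^1,\dots,d^r$, and let $a_+\triangleq(a_1,\dots,a_r)$. For $z\in S$ and $\xi\in\mathbb R^r$, define
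$$H_0(z,\xi)_{ij}\triangleq\sum_{\alpha^Ta_+=\,\omega_i+\omega_j}\frac{\partial^\alpha H_{ij}(z)}{\alpha!}\,\xi^\alpha,\qquad\Phi_0(\xi)_k\triangleq\sum_{i:\,a_i=\kappa_k}\Phi_k(d^i)\,\xi_i.\tag{17}$$
Here $\alpha$ runs over multi-indices in the first $r$ variables, so the sums are finite.

**Theorem 12.** For every system satisfying (2) with $H$ concave and $C^\infty$, the tangent set exists. The map $H_0$ is continuous and jointly concave on $S\times\mathbb R^r$, and
$$T=\{\Phi_0(\xi):\ z\in S,\ H_0(z,\xi)\succeq0\}.\tag{18}$$

*Proof.* Lemma 10(b), applied to $\Phi_k$, shows that $\Phi_k(d^i)=0$ when $a_i<\kappa_k$. In particular $\Phi$ vanishes on $W$. If $r=0$, then $\Phi=0$ and the assertion is immediate, so assume $r\ge1$.

By (16) and Lemma 10(b), $\partial^\alpha H_{ij}$ vanishes on $S$ when $\alpha^Ta<\omega_i+\omega_j$. The same holds with $H_{ij}$ replaced by $\partial_kH_{ij}$ for $k>r$, because $a_k=0$. Choose an integer $M$ with $M\min_{i\le r}a_i>2\max_i\omega_i$. Taylor's formula in the first $r$ variables, with remainder of order $M$, gives constants $\delta,L>0$ such that
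$$\begin{aligned}
\big\|t^{-\omega}H(z+Pt^{a_+}\xi)\,t^{-\omega}-H_0(z,\xi)\big\|&\le L\,t^\delta(1+\|\xi\|)^M,\\
\big\|t^{-\omega}\,[\,H'(z+Pt^{a_+}\xi)\,d\,]\,t^{-\omega}\big\|&\le L\,(1+\|\xi\|)^M\|d\|,\\
\big\|t^{-\kappa}\Phi(z+d+Pt^{a_+}\xi)-\Phi_0(\xi)\big\|&\le L\,t^\delta\|\xi\|,
\end{aligned}\tag{19}$$
for $z\in S$, $d\in W$, $0<t\le1$ and $\|t^{a_+}\xi\|\le1$. Here $H'$ denotes the derivative of $H$.

By the first estimate, $H_0$ is a pointwise limit of concave maps. It is continuous by (17). Thus
$$C_0\triangleq\{(z,\xi)\in S\times\mathbb R^r:H_0(z,\xi)\succeq0\}$$
is closed and convex, and it contains $(0,0)$.

*The inner limit and a bound.* Let $(z,\xi)\in C_0$. Let $(0,\zeta)$ be a recession direction of $C_0$ with $\Phi_0(\zeta)=0$, where $\zeta=0$ is allowed. Choose $0<\eta<\min_{i\le r}a_i$ with $M\eta\le\delta/4$. Take $\hat y$ from Lemma 11 with $2\varepsilon=\delta/4$, and form the arc
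$$y(t)\triangleq(1-t^{\delta/4})\big[z+Pt^{a_+}(\xi+t^{-\eta}\zeta)\big]+t^{\delta/4}\,\hat y(t).$$
Concavity and (19) yield, for small $t$,
$$t^{-\omega}H(y(t))t^{-\omega}\succeq\big(t^{\delta/2}-O(t^{3\delta/4})\big)I\succeq0,\qquad t^{-\kappa}\Phi(y(t))\to\Phi_0(\xi).$$
Hence $\Phi_0(\xi)$ lies in the inner limit of $T_t$, and $y$ is admissible.

For $i\le r$ we have $y_i(t)=(1-t^{\delta/4})t^{a_i-\eta}\zeta_i+O(t^{a_i})$, so Lemma 10(a) forces $\zeta=0$. Since $S$ is bounded, it follows that for each $\lambda\ge0$ the closed convex set
$$\{(z,\xi)\in C_0:\|\Phi_0(\xi)\|\le\lambda\}\tag{20}$$
has no nonzero recession direction. It is therefore bounded.

*The outer limit.* Let $t_k\downarrow0$, $z^k\in C$, and $t_k^{-\kappa}\Phi(z^k)\to\varphi$. The set $\{z\in C:\|\Phi(z)\|\le1\}$ has the same recession cone as $S$, so it is compact. Hence $\operatorname{dist}(z^k,S)\to0$. Let $\bar z^k$ be the point of $S$ nearest to $z^k$, and write
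$$z^k=\bar z^k+\pi^k+Pt_k^{a_+}\xi^k,\qquad\pi^k\in W,\quad\pi^k\to0.$$
No rate is available for $\pi^k$. However, with $\hat z^k\triangleq z^k-\pi^k$, concavity gives
$$0\preceq H(z^k)\preceq H(\hat z^k)+H'(\hat z^k)\,\pi^k.\tag{21}$$

Suppose first that $\xi^k$ is bounded, and pass to a subsequence with $(\bar z^k,\xi^k)\to(\bar z,\xi)$. Multiply (21) on both sides by $t_k^{-\omega}$. By (19), the last term tends to zero, and we obtain $H_0(\bar z,\xi)\succeq0$ and $\varphi=\Phi_0(\xi)$, as required.

Suppose instead that $\|\xi^k\|\to\infty$ along a subsequence. Fix $\rho>0$ and replace $z^k$ by
$$\bar z^k+\frac{\rho}{\|\xi^k\|}(z^k-\bar z^k),$$
which lies in $C$ for large $k$. This multiplies $\pi^k$, $\xi^k$ and $\Phi(z^k)$ by $\rho/\|\xi^k\|$. The preceding argument now produces $(\bar z,\xi)\in C_0$ with $\|\xi\|=\rho$ and $\Phi_0(\xi)=0$. Since $\rho$ is arbitrary, this contradicts the boundedness of (20). □

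Combining Theorems 4, 6 and 12 gives the answer to the two questions of [11].

**Theorem 13.** Let $A$ be convex and $C^\infty$, let $G$ be continuously differentiable and strongly monotone, and assume (A). For every direction $(q',b')$, the following hold.

(a) The directional VI (5) is well defined. Its feasible set is described, through (18), by one concave matrix inequality of order $m$ on $S\times\mathbb R^r$ that is polynomial in the second variable. For linear $A$, it takes the form (13) and is produced by the finite procedure of Section 2.1.

(b) The directional VI is solvable if and only if the estimate in Theorem 4(c) holds. It is always solvable when $b'=0$ and $q'$ lies in the range of $E$.

(c) If it is solvable, then $v$ is directionally differentiable at $(q,b)$ along $(q',b')$, and the derivative is the component $u$ of any solution. □

### Sharpness of the hypotheses

Although the conclusion concerns only a first derivative, no finite order of smoothness of $A$ suffices for all matrix orders.

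**Example 14.** Fix an integer $k\ge2$. Put $h(y)\triangleq2+\sin\log|y|$ and $f(y)\triangleq y^{2k}h(y)$, with $f(0)=0$. The function $f$ is of class $C^{2k-1}$. It is convex, because for $y\ne0$,
$$f''(y)=y^{2k-2}\big[2k(2k-1)h(y)+(4k-1)\cos\log|y|-\sin\log|y|\big]>0.$$
Minimize $x_{2k}+\frac12x_k^2-\tau x_k$ over $x\in\mathbb R^{2k}$ subject to
$$f(x_1)\le x_{2k},\qquad\begin{bmatrix}x_{j-1}&x_j\\x_j&x_{j+1}\end{bmatrix}\succeq0,\quad j=2,\dots,2k-1.$$
Slater's condition holds, the only solution at $\tau=0$ is $0$, and $v=x_k$. The perturbation lies in the range of $E$.

Let $\psi(v)$ be the least feasible $x_{2k}$ with $x_k=v\ge0$. Feasible sequences are log-convex, so $x_k^{2k-1}\le x_1^{k}x_{2k}^{k-1}$, with equality for geometric sequences. For $y>0$, the geometric sequence with $x_1=y$ and $x_{2k}=f(y)$ has
$$x_k=V(y)\triangleq y^kh(y)^{(k-1)/(2k-1)}.$$
A feasible point with $x_{2k}<f(y)$ has $x_1<y$, and hence $x_k<V(y)$. Therefore $\psi(V(y))=f(y)$, that is,
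$$\psi(V(y))/V(y)^2=h(y)^{1/(2k-1)}.\tag{22}$$

With $\lambda\triangleq \exp(-2\pi k)$, it follows that $\psi(\lambda v)=\lambda^2\psi(v)$. The minimizer $v(\tau)$ of $\psi(v)+\frac12v^2-\tau v$ is thus positive for $\tau>0$ and satisfies $v(\lambda\tau)=\lambda v(\tau)$. If $v(\tau)/\tau$ converged as $\tau\downarrow0$, it would be constant. The relation $\tau-v(\tau)\in\partial\psi(v(\tau))$ would then make $\psi$ a multiple of $v^2$, contrary to (22). So $v$ is not directionally differentiable. □

The solvability hypothesis in Theorem 13(c) cannot be omitted, even when the difference quotients are bounded.

**Example 15.** Put $\beta(y)\triangleq\exp(-1/y^2)$ and $\alpha(y)\triangleq\beta'(y)\sin(1/y)$, both extended by zero at $y=0$. Let
$$f(x_1,x_2)\triangleq\tfrac12x_1^2+x_1^2x_2^2+x_1\alpha(x_2)+\beta(x_2).$$
Both $(\alpha')^2$ and $(\alpha'')^2$ are $o(\beta'')$ as $y\to0$. Near the origin we therefore have $f_{11}\ge1$ and $f_{22}\ge x_1^2+\frac12\beta''\ge f_{12}^2$, so $f$ is convex there. Multiply $f$ by a cutoff function, and add a large multiple of a smooth convex radial function that vanishes on a smaller ball and has positive definite Hessian outside it. This makes $f$ convex and $C^\infty$ on $\mathbb R^2$ without changing it near $0$.

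Minimize $x_3+\frac12x_1^2-\tau x_2$ subject to $f(x_1,x_2)\le x_3$. Assumption (A) holds, with the single solution $0$, and $v=x_1$. Near $0$ the optimality conditions read
$$x_1=-\frac{\alpha(x_2)}{2+2x_2^2},\qquad\tau=2x_1^2x_2+x_1\alpha'(x_2)+\beta'(x_2)=\beta'(x_2)(1+o(1)).$$
Every small $x_2>0$ occurs, and $v/\tau=-\frac12\sin(1/x_2)+o(1)$ has no limit. □

Slater's condition is also needed for nonlinear $A$. Every compact convex set is the zero set of a nonnegative $C^\infty$ convex function, obtained by summing smooth convex penalties over countably many supporting half-spaces. The set in [17] then gives a counterexample.

**Closing remarks.** Three limitations should be stated. First, solvability of the directional VI is sufficient for the directional differentiability of $v$, but not necessary. When minimizing $\frac12x_1^2+x_2^4-\tau x_2$, the invariant $v=x_1$ is constant, while Theorem 4(c) fails. Second, the procedure of Section 2.1 assumes that its linear and semidefinite programs are solved exactly, and we have no polynomial bound on the number of rounds. Third, the weights in Section 4 are defined through all admissible arcs, and we do not give a finite method for computing them when $A$ is nonlinear.
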